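\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\FDP}{\textnormal{FDP}}
\newcommand{\SupFDR}{\textnormal{SupFDR}}
\newcommand{\StopFDR}{\textnormal{StopFDR}}
\newcommand{\OnlineFDR}{\textnormal{OnlineFDR}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof of the FDR guarantees for the\\ online (e-)Benjamini-Hochberg procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fischer, Xu and Ramdas extended the Benjamini-Hochberg (BH) and e-BH procedures to streams of hypotheses and carried over their false discovery rate (FDR) guarantees under positive, negative and arbitrary dependence. We give a short proof of these guarantees that uses no outside result on multiple testing. The main simplification is under negative dependence. There, one pathwise inequality and two moments of a count replace the FDR-linking theorem, the Simes test, a union bound over subsets and Stirling's formula. The argument needs an assumption on pairs of null p-values only, and it gives a slightly better constant. We also show that for unequal weights, negative dependence at a common threshold is not enough, so the original statement of this case needs a correction.
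\end{abstract}

\section{Introduction}

Consider hypotheses $H_1,H_2,\ldots$ arriving in a stream, each with a p-value $P_t$ or an e-value $E_t\ge0$. Write $I_0\subseteq\NN$ for the indices of the true hypotheses. For $i\in I_0$ we thus have $\PP(P_i\le s)\le s$ for all $s\ge0$, or $\EE[E_i]\le1$. Fischer, Xu and Ramdas \cite{FXR} defined online versions of the BH \cite{BH} and e-BH \cite{WR} procedures, in which an accepted hypothesis may still be rejected later. Their main result, summarized in their Tables~1 and~2, is that the online procedures inherit the offline FDR guarantees, in most cases uniformly over time. This paper gives a simpler proof of that result.

\subsection{The online BH and e-BH procedures}

Fix $\alpha\in(0,1]$ and weights $\gamma_t\ge0$ with $\sum_t\gamma_t\le1$. We write $[t]=\{1,\ldots,t\}$ and use $1/0=\infty$ and $1/\infty=0$.

\begin{definition}[\cite{BR}]
A finite set $R\subseteq\NN$ is \emph{self-consistent at level $\beta>0$} if $P_i\le\beta\gamma_i|R|$ for all $i\in R$. For e-values, replace $P_i$ by $1/E_i$.
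\end{definition}

The union of two self-consistent sets is self-consistent. Hence every finite $J\subseteq\NN$ has a largest self-consistent subset $R_J(\beta)$, which can only grow when $J$ grows or the p-values decrease. At time $t$, \emph{online BH} (or \emph{online e-BH}) rejects $R_t:=R_{[t]}(\alpha)$.

This agrees with the step-up definition in \cite{FXR}. Indeed, let $k_t^*$ be the largest $k\ge0$ for which $\{i\le t:P_i\le k\alpha\gamma_i\}$ has at least $k$ elements. For $k=k_t^*$ this set is self-consistent. Every self-consistent subset of $[t]$ has at most $k_t^*$ elements and is therefore contained in it.

\subsection{Problem setup}

With $\FDP(R)=|R\cap I_0|/(|R|\vee1)$, the error rates of interest are
\begin{align*}
\OnlineFDR&=\sup_{t}\EE[\FDP(R_t)], & \SupFDR&=\EE\Big[\sup_{t}\FDP(R_t)\Big],\\
\StopFDR&=\sup_{\tau}\EE[\FDP(R_\tau)], & \SupFDR^K&=\EE\Big[\max_{t\le K}\FDP(R_t)\Big],
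\end{align*}
where $\tau$ ranges over finite stopping times. All four are at most $\EE[F]$, where
\[
F:=\sup\{\FDP(R): R\text{ is self-consistent at level }\alpha\}.
\]
There are countably many finite sets $R$, so $F$ is measurable. Throughout, let
\[
\pi_0:=\sum_{i\in I_0}\gamma_i,\qquad a:=\pi_0\alpha,\qquad \ell_K:=\sum_{k=1}^K\frac1k .
\]
Almost surely, no true hypothesis of weight zero lies in a self-consistent set. We ignore the exceptional event, and we assume $\pi_0>0$, since otherwise $F=0$.

The p-values are \emph{PRDS} \cite{BY} if, for every finite $J\subseteq\NN$,
\begin{equation}\label{eq:prd}
s\mapsto\PP\big((P_j)_{j\in J}\in D\mid P_i\le s\big)\text{ is nondecreasing for all $i\in I_0$ and all increasing $D$.}
\end{equation}
Here a measurable set $D$ is increasing if it is closed under raising coordinates, and $s$ ranges over the values with $\PP(P_i\le s)>0$. The p-values are \emph{PRDN} \cite{Su} if \eqref{eq:prd} holds for every finite $J\subseteq I_0$. We call them \emph{pairwise negatively dependent within nulls (PNDN)} if
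\begin{equation}\label{eq:pndn}
\PP(P_i\le\gamma_is,\ P_j\le\gamma_js)\le\PP(P_i\le\gamma_is)\,\PP(P_j\le\gamma_js)\quad\text{for all distinct $i,j\in I_0$ and $s>0$.}
\end{equation}
For any weights, PNDN holds if the null p-values are pairwise independent, negatively associated or negative lower orthant dependent.

\subsection{Our contributions}

We prove the following form of Theorem~2.2, Proposition~3.1 and Theorems~3.4, 3.7 and~3.9 of \cite{FXR}.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}[label=\textnormal{(\roman*)},nosep]
\item For arbitrarily dependent e-values, online e-BH has $\SupFDR\le\alpha$.
\item For PRDS p-values, online BH has $\OnlineFDR\le\alpha$.
\item For PRDN p-values, online BH has $\SupFDR\le\alpha(1+\log(1/\alpha))$.
\item For PNDN p-values, online BH has $\SupFDR\le\alpha(3.16+\log(1/\alpha))$.
\item For arbitrarily dependent p-values, online BH has $\SupFDR^K\le\alpha\ell_K$ for all $K\in\NN$.
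\end{enumerate}
\end{theorem}

We obtain each bound with $a$ in place of $\alpha$. This suffices because $x(c+\log(1/x))$ is increasing on $(0,1]$ for $c\ge1$. We also recover the boosted guarantees of \cite{FXR} (Section~\ref{sec:boost}) and their sharpness theorem (Remark~\ref{rem:sharp}).

Only part (iv) differs from the original. In \cite{FXR} it has the constant $3.18$ and assumes \emph{weak negative dependence within nulls (WNDN)}:
\begin{equation}\label{eq:wndn}
\PP(P_i\le s\text{ for all }i\in A)\le\prod_{i\in A}\PP(P_i\le s)\quad\text{for all $A\subseteq I_0$ and $s\in[0,1]$.}
\end{equation}
If the positive null weights are equal, the case $|A|=2$ of \eqref{eq:wndn} gives \eqref{eq:pndn}, so part (iv) has a weaker assumption and a stronger conclusion. The same is true for all weights if \eqref{eq:wndn} is imposed at thresholds proportional to the weights, which are the thresholds the procedure uses. With general weights and the common threshold in \eqref{eq:wndn}, the original statement is false (Appendix~\ref{sec:counter}).

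Table~\ref{tab:compare} shows what is removed from the earlier proofs. The new argument is the one for part (iv), which previously had the longest proof. Parts (iii) and (v) and the sharpness example are shorter forms of known ideas. For parts (i) and (ii), the best known proofs already take a few lines. We include them for completeness and do not claim to improve on them.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|p{6.6cm}|p{4.5cm}}
Result & Route in \cite{FXR}, including cited results & Route here\\ \hline
(iii) & Weighted FDR-linking theorem (order statistics, Stieltjes integration by parts); weighted Simes inequality & The proof of (ii), applied to the nulls at level $\alpha/u$\\ \hline
(iv) & Weighted FDR-linking theorem; Simes bound of \cite{CRW} (union bound over subsets, Stirling's formula, a series), its weighted version and its integral; limit in the number of hypotheses & Inequality \eqref{eq:path} and two moments\\ \hline
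(v) & Shape functions; transformation to boosted e-values; part (i) & One telescoping sum\\ \hline
Sharpness & Adversarial construction and limit theorem of \cite{Su}, transferred to a stream & One uniform p-value\\ \hline
\end{tabular}
\caption{Ingredients of the earlier proofs and of the proofs in this paper.}
\label{tab:compare}
\end{table}

\section{The online e-BH procedure}

\subsection{SupFDR control under arbitrary dependence}

The inequality of Wang and Ramdas \cite{WR} bounds the FDP by a quantity that does not involve the rejection set, so an infinite stream needs no separate treatment.

\begin{proposition}\label{prop:e}
For arbitrarily dependent e-values, $\EE[F]\le a$.
\end{proposition}
\begin{proof}
If $R$ is self-consistent at level $\alpha$, then $1/|R|\le\alpha\gamma_iE_i$ for each $i\in R\cap I_0$. Summing over these $i$ gives $F\le\alpha\sum_{i\in I_0}\gamma_iE_i$, which has expectation at most $a$.
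\end{proof}

This proves Theorem~\ref{thm:main}(i).

\subsection{Boosting}\label{sec:boost}

Boosting \cite{WR,FXR} runs online e-BH on nonnegative random variables $X_t$ that need not be e-values. Let $T_t(x)$ be the largest of the numbers $1/(k\alpha\gamma_t)$, $k\in\NN$, that is at most $x$, or $0$ if there is none. Given lags $L_t\in\{0,\ldots,t-1\}$, and with $R_0=\emptyset$, set
\[
\widetilde E_t:=\min\Big\{T_t(X_t),\ \frac{1}{(|R_{t-L_t-1}|+1)\alpha\gamma_t}\Big\}.
\]
The choice $L_t=t-1$ gives ordinary boosting, where $\widetilde E_t=T_t(X_t)$. Smaller lags give boosting under local dependence.

\begin{proposition}
If $\EE[\widetilde E_i]\le1$ for all $i\in I_0$, then online e-BH applied to $(X_t)$ has $\SupFDR\le a$.
\end{proposition}
\begin{proof}
If $i\in R_t$, then $X_i\ge1/(|R_t|\alpha\gamma_i)$ and $R_{i-L_i-1}\subseteq R_t\setminus\{i\}$. So both terms in the minimum defining $\widetilde E_i$ are at least $1/(|R_t|\alpha\gamma_i)$. Thus $R_t$ is self-consistent for the e-values $(\widetilde E_i)$, and Proposition~\ref{prop:e} applies.
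\end{proof}

Boosting under PRDS is covered by Remark~\ref{rem:boost}.

\section{The online BH procedure}

\subsection{OnlineFDR control under positive dependence}

We give the standard telescoping argument \cite{BY,BR,Wang} for a general index set and level, because it is used twice.

\begin{proposition}\label{prop:prds}
If \eqref{eq:prd} holds for a finite set $J$, then $\EE[\FDP(R_J(\beta))]\le\pi_0\beta$ for all $\beta>0$.
\end{proposition}
\begin{proof}
Let $r=|R_J(\beta)|$ and fix $i\in J\cap I_0$. Put $B_k=\{P_i\le k\beta\gamma_i\}$ and $g_k=\PP(r\le k\mid B_k)$, with $g_k=0$ if $k=0$ or $\PP(B_k)=0$. The event $\{r\le k-1\}$ is increasing in the p-values. So \eqref{eq:prd} gives $\PP(r=k\mid B_k)\le g_k-g_{k-1}$ whenever $k\ge1$ and $\PP(B_k)>0$. Since $\PP(B_k)\le k\beta\gamma_i$,
\[
\EE\Big[\frac{\ind{i\in R_J(\beta)}}{r\vee1}\Big]\le\sum_{k=1}^{|J|}\frac{\PP(B_k\cap\{r=k\})}{k}\le\beta\gamma_i\sum_{k=1}^{|J|}(g_k-g_{k-1})\le\beta\gamma_i .
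\]
Now sum over $i\in J\cap I_0$.
\end{proof}

Taking $J=[t]$ and $\beta=\alpha$ proves Theorem~\ref{thm:main}(ii).

\begin{remark}\label{rem:boost}
The proof uses the marginals only through $\PP(B_k)\le k\beta\gamma_i$, and it allows $P_i\in[0,\infty]$. Hence online e-BH applied to $(X_t)$ has $\OnlineFDR\le\alpha$ whenever the reciprocals $1/X_t$ are PRDS and $\PP(X_i\ge1/(k\alpha\gamma_i))\le k\alpha\gamma_i$ for all $i\in I_0$ and $k\in\NN$.
\end{remark}

\subsection{SupFDR control under positive dependence}

Deleting the non-nulls from a self-consistent set leaves a set that is self-consistent at a higher level. This observation takes the place of the FDR-linking theorem of Su \cite{Su}.

\begin{proposition}\label{prop:prdn}
For PRDN p-values, $\EE[F]\le a(1+\log(1/a))$.
\end{proposition}
\begin{proof}
Let $u>0$. If $F>u$, some set $R$ that is self-consistent at level $\alpha$ has $|R|<|R\cap I_0|/u$. Then $R\cap I_0$ is nonempty and self-consistent at level $\alpha/u$, so $\FDP(R_{I_0\cap[t]}(\alpha/u))=1$ for some $t$. These events increase with $t$, and each has probability at most $a/u$ by Proposition~\ref{prop:prds}. Hence $\PP(F>u)\le a/u$, and
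\[
\EE[F]\le\int_0^1\min(1,a/u)\,du=a(1+\log(1/a)).\qedhere
\]
\end{proof}

This proves Theorem~\ref{thm:main}(iii).

\begin{remark}[Sharpness]\label{rem:sharp}
Let $I_0=\{1\}$, let $P_1$ be uniform on $(0,1]$, and let $P_t=0$ for $t\ge2$. These p-values are independent, and $a=\gamma_1\alpha$. At the stopping time $\tau=\lceil P_1/a\rceil$ the whole set $[\tau]$ is self-consistent, so
\[
\SupFDR\ge\StopFDR\ge\EE[1/\tau]\ge\int_0^1\frac{a}{p+a}\,dp=a\log(1+1/a)>\gamma_1\alpha\log(1/\alpha).
\]
If $\gamma_1>1-\varepsilon$, this exceeds $(1-\varepsilon)\alpha(1+\log(1/\alpha))$ for all small $\alpha$. This proves Theorem~3.5 of \cite{FXR} with a single true hypothesis.
\end{remark}

\subsection{SupFDR control under negative dependence}

An FDP above $3a$ forces the number of small null p-values to exceed three times its mean over a whole interval of thresholds. Integrating over that interval removes the supremum, so we only need to study one threshold at a time.

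\begin{proposition}\label{prop:neg}
For PNDN p-values, $\EE[F]\le a\big(\tfrac{17}{4}-\log3+\log(1/a)\big)$.
\end{proposition}
\begin{proof}
We may assume $a\le1/3$, since otherwise the bound exceeds $1$. For $x>0$, let $M(x)$ be the number of $i\in I_0$ with $P_i\le\gamma_ix/(3\pi_0)$. We claim that
\begin{equation}\label{eq:path}
\frac{F}{3a}\le1+\int_{3a}^\infty\frac{M(x)\ind{M(x)>x}}{x^2}\,dx .
\end{equation}
Let $R\ne\emptyset$ be self-consistent at level $\alpha$. Put $v=|R\cap I_0|$ and $y=3a|R|\ge3a$, so that $\FDP(R)/(3a)=v/y$. If $v\le y$, this is at most $1$. Otherwise $v/y=1+\int_y^v vx^{-2}\,dx$, and self-consistency gives $M(x)\ge M(y)\ge v>x$ for $y\le x<v$. This proves \eqref{eq:path}.

Now fix $x$, and write $M=M(x)$ and $\mu=\EE[M]\le x/3$. Summing \eqref{eq:pndn} over ordered pairs gives $\EE[M(M-1)]\le\mu^2$, that is, $\operatorname{Var}(M)\le\mu$. On the event $\{M>x\}$ we have $M-1\ge\lfloor x\rfloor$ and $(M-\mu)^2\ge(2M/3)^2\ge4Mx/9$. Therefore
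\[
\EE\big[M\ind{M>x}\big]\le
\begin{cases}
\mu\le x/3, & x<1,\\[2pt]
\EE[M(M-1)]/\lfloor x\rfloor\le x^2/(9\lfloor x\rfloor), & 1\le x<3,\\[2pt]
9\operatorname{Var}(M)/(4x)\le3/4, & x\ge3.
\end{cases}
\]
Taking expectations in \eqref{eq:path} and multiplying by $3$ yields
\[
\frac{\EE[F]}{a}\le3+\int_{3a}^1\frac{dx}{x}+\int_1^3\frac{dx}{3\lfloor x\rfloor}+\int_3^\infty\frac{9\,dx}{4x^2}=3+\log\frac1{3a}+\frac12+\frac34 .\qedhere
\]
\end{proof}

Since $17/4-\log3=3.151\ldots$, this proves Theorem~\ref{thm:main}(iv). By Remark~\ref{rem:sharp}, the coefficient of $\alpha\log(1/\alpha)$ cannot be lowered.

\subsection{SupFDR\textsuperscript{$K$} control under arbitrary dependence}

The last part is the harmonic sum of Benjamini and Yekutieli \cite{BY}, formed before taking expectations.

\begin{proposition}
For arbitrarily dependent p-values, online BH has $\SupFDR^K\le a\ell_K$.
\end{proposition}
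\begin{proof}
Let $N(k)$ be the number of $i\in I_0$ with $P_i\le k\alpha\gamma_i$. It is nondecreasing in $k$, and $\EE[N(k)]\le ak$. If $R$ is self-consistent at level $\alpha$ and $1\le r=|R|\le K$, then
\[
\FDP(R)\le\frac{N(r)}{r}=\frac{N(r)}{K}+\sum_{k=r}^{K-1}\frac{N(r)}{k(k+1)}\le\frac{N(K)}{K}+\sum_{k=1}^{K-1}\frac{N(k)}{k(k+1)} .
\]
The right side does not depend on $R$ and has expectation at most $a\ell_K$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Related literature}

We group the closest earlier work by dependence assumption.

\medskip\noindent\textbf{Arbitrary dependence.}\quad
Self-consistency is due to Blanchard and Roquain \cite{BR}, and the SupFDR to Xu and Ramdas \cite{XR}. Bounding the FDP pathwise by a multiple of an e-value, as in Proposition~\ref{prop:e}, is the basis of the e-closure principle \cite{closure} and of its online version \cite{XFR}.

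\medskip\noindent\textbf{Positive dependence.}\quad
Part (ii) is implicit in the work of Fisher \cite{Fisher}, and Wang \cite{Wang} collects short proofs of its offline form. Su \cite{Su} proved the offline form of part (iii). The idea of reducing it to the global null is his; Proposition~\ref{prop:prdn} carries out this reduction without sorting the p-values. Su also explains the logarithm informally by rejecting the smallest null p-value together with enough zeros. Remark~\ref{rem:sharp} applies that idea to a single null.

\medskip\noindent\textbf{Negative dependence.}\quad
Chi, Ramdas and Wang \cite{CRW} proved the offline bound with constant $3.18$ by estimating the error of the Simes test and applying FDR-linking. Their estimate uses \eqref{eq:wndn} for sets $A$ of every size. The same route is taken in \cite{FXR} and, recently, by Ramdas \cite[Appendix~C]{Anchored}. Lyu and Wang \cite{LW} refine the Simes estimate for Gaussian statistics.

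\medskip\noindent\textbf{Second moments.}\quad
The closest argument to Proposition~\ref{prop:neg} that we know is that of Shang and Guo \cite{SG}, for Gaussian statistics with decaying correlations. They also bound the null count by its mean at small thresholds and through its variance at large ones. They then take a union bound over dyadic thresholds and integrate a tail estimate, which costs a constant factor in the leading term. Inequality \eqref{eq:path} replaces both steps and keeps the sharp leading term.

\section{Conclusion}

Each guarantee for online BH and online e-BH follows from self-consistency in a few lines. Under negative dependence, all that matters is that the number of null p-values below the weighted thresholds has variance at most its mean. In particular, pairwise independence of the null p-values is enough. Propositions~\ref{prop:e}, \ref{prop:prdn} and~\ref{prop:neg} bound $\EE[F]$, so they also apply to every other procedure with self-consistent rejection sets, such as LOND and e-LOND (see \cite{FXR}).

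\appendix

\section{Weak negative dependence with unequal weights}\label{sec:counter}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It shows that \eqref{eq:pndn} cannot be replaced by \eqref{eq:wndn} for general weights. Hypotheses with very different weights are tested at very different thresholds, and \eqref{eq:wndn} does not restrict how those tests interact.

\begin{proposition}\label{prop:counter}
Let $\alpha\in(0,1]$ and $\varepsilon>0$. There are finitely many true hypotheses, with uniform p-values and positive weights summing to one, such that \eqref{eq:wndn} holds with equality and online BH has FDR at least $1-\varepsilon$ after the last hypothesis.
\end{proposition}

\begin{proof}
We use a coupling that goes back to Hommel \cite{Hommel}. For each $d\in\NN$ there are uniform variables $Q_1,\ldots,Q_d$ on $(0,1]$ and a nonempty random set $S\subseteq[d]$ with
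\begin{equation}\label{eq:hommel}
Q_m\le\frac{|S|}{d\ell_d}\quad\text{for all }m\in S.
\end{equation}
To construct them, draw $k\in[d]$ with probability $1/(k\ell_d)$, and let $S$ be a uniformly chosen subset of size $k$. Draw $Q_m$ uniformly from $\big(\frac{k-1}{d\ell_d},\frac{k}{d\ell_d}\big]$ if $m\in S$, and from $(1/\ell_d,1]$ otherwise. Each $Q_m$ is uniform because $\PP(m\in S,\,|S|=k)=1/(d\ell_d)$.

\emph{Construction.} Let $K\ge2$ and $n=K^2$. Take $K$ blocks, where block $m$ has $n^m$ hypotheses of weight $1/(Kn^m)$ each. Start from independent uniform variables $U_i$, one per hypothesis, and consider the disjoint intervals $G_m=(n^{-m-1},n^{-m}]$. Call block $m$ \emph{hit} if one of its $U_i$ lies in $G_m$, and let $i_m$ be the first such index. The blocks are hit independently, each with probability at least $1-e^{-(1-1/n)}\ge1-e^{-3/4}>1/2$. So the number $d$ of hit blocks satisfies $\PP(d\ge K/2)\to1$ as $K\to\infty$.

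Given $(U_i)$, and if $d\ge1$, draw $(Q_m)$ and $S$ as above, indexed by the hit blocks. In each hit block set $P_{i_m}=n^{-m-1}+|G_m|Q_m$, where $|G_m|$ is the length of $G_m$. Set $P_i=U_i$ for all other $i$.

\emph{Dependence.} Suppose the replacement is made in one block $m$ only. The resulting vector is still independent and uniform: given $i_m$ and the other coordinates, both $U_{i_m}$ and its replacement are uniform on $G_m$. Now fix $s\in[0,1]$. The replacement in block $m$ can change an indicator $\ind{U_i\le s}$ only if $s\in G_m$, which holds for at most one $m$. So the indicators $\ind{P_i\le s}$ are independent with mean $s$. Hence each $P_i$ is uniform, and \eqref{eq:wndn} holds with equality.

\emph{Rejections.} For $m\in S$, inequality \eqref{eq:hommel} gives
\[
\frac{P_{i_m}}{\gamma_{i_m}}\le\frac Kn+KQ_m\le\Big(\frac1K+\frac{K}{d\ell_d}\Big)|S| .
\]
If $K$ is large and $d\ge K/2$, the factor in parentheses is at most $\alpha$. Then $\{i_m:m\in S\}$ is nonempty and self-consistent at level $\alpha$. All hypotheses are true, so the final FDP equals $1$.
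\end{proof}

To obtain an infinite stream, append false hypotheses with weight $0$ and p-value $1$. At $\alpha=0.05$, Theorem~3.7 of \cite{FXR} as stated would give $\SupFDR<0.31$, whereas Proposition~\ref{prop:counter} gives values arbitrarily close to $1$. The step that fails is the transfer of the Simes bound from equal to unequal weights under \eqref{eq:wndn}. The unweighted bound of \cite{CRW} is not affected.

\end{document}
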